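# Pauli noise that is exponentially costly to invert has an observable that is exponentially costly to retrieve

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao, Zhao, Xia and Wang showed that retrieving one expectation value from a noisy state can be cheaper than inverting the noise by probabilistic error cancellation. We ask how large this saving can be if it must hold for every observable, each with its own protocol. Let $\gamma$ be the largest retrieving cost over all observables, and let $\gamma_{\rm con}$ be the cost of inversion. The standard comparison allows their ratio to be as large as the dimension. For every invertible $n$-qubit Pauli channel, with arbitrary correlations, we prove $\log(\gamma_{\rm con}/\gamma)=O(n^{1-c}(\log 2\gamma)^c)$ for an absolute constant $c>0$. An exponential inversion cost therefore forces an exponential sample complexity for some observable, under any protocol. The proof uses the polynomial Freiman–Ruzsa theorem. For arbitrary channels, we show that an idle register of dimension $r$ raises $\gamma$ to at most $O(\min\{\gamma r,\gamma^2\sqrt r\})$. In particular, $\gamma_{\rm con}=O(\gamma^2\sqrt d)$ for invertible channels in dimension $d$. For every cost budget of at least 18, the idle-register bound is attained up to a constant factor by channels whose output is larger than their input.

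## 1 Introduction

### 1.1 Background

Probabilistic error cancellation (PEC) removes a known noise channel $\mathcal N$ by sampling from a signed decomposition of $\mathcal N^{-1}$ [2, 3]. Its optimal cost $\gamma_{\rm con}(\mathcal N)$ is the diamond norm of the inverse [4]. Zhao, Zhao, Xia and Wang [1] observed that less is needed when the goal is a single expectation value $\operatorname{Tr}[\rho O]$. They introduced the retrieving cost $\gamma_O(\mathcal N)$, computed it for Pauli observables under Pauli noise and generalized amplitude damping, and found savings over PEC. Quantum instruments can reduce the cost by a further factor of at most two [5].

A particular observable may be cheap just because the noise hardly touches it. To compare the two methods themselves, we consider the worst case $\gamma(\mathcal N)=\sup_O\gamma_O(\mathcal N)$, still choosing the protocol separately for each $O$. To our knowledge, the best general comparison available in dimension $d$ is

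$$\gamma(\mathcal N)\le\gamma_{\rm con}(\mathcal N)\le O(d)\,\gamma(\mathcal N),\tag{1}$$

which follows from the standard estimate for completely bounded norms [6]. This leaves room for $n$-qubit noise under which every observable has constant cost while PEC costs $2^n$.

Known lower bounds for error mitigation [7–10] do not exclude that possibility. They give exponential costs for layered noisy circuits and establish optimality for particular noise models, but do not start from the PEC cost of an arbitrary channel. We consider two questions:

1. *Can every observable be retrieved at subexponential cost when the cost of PEC is exponential?*
2. *How much can the worst-case retrieving cost grow when observables may also involve a noiseless register?*

The questions are related, because PEC costs exactly as much as worst-case retrieval with a sufficiently large noiseless register.

### 1.2 Contributions

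We answer the first question negatively for all Pauli channels, the noise class used in experimental PEC [11]. Theorem 2 replaces the factor $2^n$ in Eq. (1) by $2^{O(n^{1-c}(\log2\gamma)^c)}$. It assumes no locality, independence or weakness of the noise. Consequently, exponential PEC cost implies that some observable needs exponentially many copies, even with collective measurements (Corollary 3).

The formula in Ref. [1] for Pauli observables cannot give this result: all of them may cost at most 5 while PEC has exponential cost. This reflects the known failure of norm-controlled inversion in measure algebras [12, 13]. Our proof uses linear combinations of many Pauli operators, which it locates with the polynomial Freiman–Ruzsa theorem of Gowers, Green, Manners and Tao [14].

For the second question, Theorem 8 gives the answer $\Theta(\min\{gr,g^2\sqrt r\})$ over channels of worst-case cost at most $g$. Here $r$ is the dimension of the register, $g\ge18$, and the output dimension is unrestricted. The upper bound combines the Khintchine inequalities of Lust-Piquard, Haagerup and Pisier [16, 17] with an inequality for partial transposes. It improves Eq. (1) for every invertible channel with $\gamma\ll\sqrt d$.

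### 1.3 Preliminaries

All Hilbert spaces are finite-dimensional, and logarithms are binary. We write $\|\cdot\|_p$ for Schatten norms of operators and for unnormalized $\ell_p$ norms of functions.

For a channel $\mathcal N$ from $A$ to $B$ and an observable $O$ on $A$, the retrieving cost of Ref. [1] is

$$\gamma_O(\mathcal N)=\min\Big\{\sum_j|c_j|\;:\;\sum_jc_j\,\mathcal N^\dagger\circ\mathcal D_j^\dagger(O)=O\Big\},$$

where the $c_j$ are real and the $\mathcal D_j$ are channels from $B$ to $A$. The cost is infinite if there is no solution. Ref. [1] takes $d_A=d_B$. We allow unequal dimensions, but call a channel *invertible* only if it is a linear bijection. For an invertible channel, $\gamma_{\rm con}(\mathcal N)$ is the least $\sum_j|c_j|$ with $\sum_jc_j\mathcal D_j=\mathcal N^{-1}$. It equals $\|\mathcal N^{-1}\|_\diamond$ [4, Theorem 3].

We label the Hermitian $n$-qubit Pauli operators $P_x$ by $x\in V=\mathbb F_2^{2n}$, with symplectic form defined by $P_xP_y=(-1)^{[x,y]}P_yP_x$. A Pauli channel $\mathcal N(\rho)=\sum_yp_yP_y\rho P_y$ satisfies

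$$\mathcal N(P_x)=f(x)P_x,\qquad f(x)=\sum_yp_y(-1)^{[x,y]}.$$

A subspace of $V$ is *isotropic* if the form vanishes on it.

## 2 Main Results

### 2.1 The Worst-Case Retrieving Cost

We begin with an elementary dual description of $\gamma$.

**Lemma 1.** *For every channel $\mathcal N$,*

$$\gamma(\mathcal N)=\sup_{X=X^\dagger\ne0}\frac{\|X\|_1}{\|\mathcal N(X)\|_1}.$$

**Proof.** Call the right side $\lambda$, and note that $\lambda\ge1$. For $O=\operatorname{sgn}X$, any feasible decomposition gives

$$\|X\|_1=\sum_jc_j\operatorname{Tr}[O\,\mathcal D_j\circ\mathcal N(X)]\le\sum_j|c_j|\,\|\mathcal N(X)\|_1.$$

Hence $\gamma(\mathcal N)\ge\lambda$.

Conversely, suppose $\lambda<\infty$. Scalar observables cost at most 1. Any other observable is a real combination of $I$ and an observable $O_0$ with extreme eigenvalues $\pm1$. Let $\psi_\pm$ be corresponding eigenstates. The functional $\mathcal N(X)\mapsto\operatorname{Tr}[O_0X]$ has norm at most $\lambda$. By the Hahn–Banach theorem, there is a Hermitian $Q$ with $\|Q\|_\infty\le\lambda$ and $\mathcal N^\dagger(Q)=O_0$.

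Let $\mathcal D_+$ measure $\{(I\pm Q/\lambda)/2\}$ and prepare $\psi_\pm$. Let $\mathcal D_-$ prepare $\psi_\mp$ instead. The adjoint of $\frac{\lambda+1}2\mathcal D_+-\frac{\lambda-1}2\mathcal D_-$ fixes $I$ and sends $O_0$ to $Q$. This retriever has cost $\lambda$. ∎

Splitting an operator into its Hermitian and anti-Hermitian parts gives

$$\|X\|_1\le2\gamma(\mathcal N)\|\mathcal N(X)\|_1\quad\text{for all }X.\tag{2}$$

For an invertible channel in dimension $d$, Lemma 1 also gives

$$\gamma_{\rm con}(\mathcal N)=\gamma(\mathcal N\otimes{\rm id}_d).\tag{3}$$

### 2.2 A Lower Bound for All Pauli Channels

**Theorem 2** (Retrieval versus inversion for Pauli noise). *There are absolute constants $c\in(0,1)$ and $K$ such that every invertible $n$-qubit Pauli channel satisfies*

$$\log\gamma_{\rm con}(\mathcal N)\le\log\gamma(\mathcal N)+K\,n^{1-c}\big(\log2\gamma(\mathcal N)\big)^c.$$

The theorem also limits protocols outside the framework of Ref. [1].

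**Corollary 3.** *Let $0<\alpha\le1$ and $\alpha'=(\alpha/(K+1))^{1/c}$. If an invertible $n$-qubit Pauli channel has $\gamma_{\rm con}(\mathcal N)\ge2^{\alpha n}$, then $\gamma(\mathcal N)\ge2^{\alpha'n-1}$. Moreover, there is an observable $O$ with $\|O\|_\infty\le1$ for which the following holds. Any protocol that, for every $\rho$, estimates $\operatorname{Tr}[\rho O]$ within $1/2$ with probability at least $2/3$ uses at least $2^{\alpha'n}/12$ copies of $\mathcal N(\rho)$.*

**Proof.** Put $\gamma=\gamma(\mathcal N)$ and $t=(\log2\gamma)/n$. If $t\le1$, Theorem 2 gives $\alpha\le(K+1)t^c$. Thus $t\ge\alpha'$ in every case.

It remains to show that $\gamma/6$ copies are needed, which is trivial if $\gamma=1$. Otherwise, take a Hermitian $X$ with $\|X\|_1=1$ and $\|\mathcal N(X)\|_1=1/\gamma$. Then $|\operatorname{Tr}X|\le1/\gamma<1$. The normalized positive and negative parts $\rho_\pm$ of $X$ satisfy $\|\rho_+-\rho_--2X\|_1=2|\operatorname{Tr}X|$, so

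$$\|\mathcal N(\rho_+)-\mathcal N(\rho_-)\|_1\le4/\gamma.$$

The observable $\operatorname{sgn}X$ has expectation $\pm1$ in $\rho_\pm$. A successful protocol on $S$ copies distinguishes these states, which requires $4S/\gamma\ge2/3$. ∎

The idea behind Theorem 2 is as follows. The PEC cost is the Fourier $\ell_1$ norm of $1/f$. On a translate of an isotropic subspace, the same norm is at most $2\gamma$. We descend from $V$ toward such a subspace while retaining most of the norm. At each stage, a nearly null vector of the noise turns out to have a level set with many approximate translation symmetries. Additive combinatorics converts these symmetries into a subspace, which determines the next restriction.

We first fix notation. A *flat* is an affine subspace $F=x_0+L$ of $V$. Let $G$ be the dual space of $L$. For $h:F\to\mathbb R$, write

$$h(x_0+v)=\sum_{g\in G}\hat h(g)(-1)^{g\cdot v},\qquad\|h\|_F=\|\hat h\|_1.$$

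This norm is independent of $x_0$. Products of functions correspond to convolutions of their coefficients. Restriction to a smaller flat cannot increase the norm. Extension by zero preserves it, because characters extend and the indicator of a flat has norm one.

Fix the channel and put

$$\Gamma(F)=\|1/f\|_F,\qquad C=2\gamma(\mathcal N).$$

We have $\|f\|_F\le\|f\|_V=1$. Also $\Gamma(V)=\gamma_{\rm con}(\mathcal N)$. Indeed, the coefficients of $1/f$ express $\mathcal N^{-1}$ as a signed sum of Pauli conjugations, and these conjugations send a maximally entangled state to orthogonal states.

Let $L_0=\{v\in L:[v,L]=0\}$, and define $k(F)$ by $\dim(L/L_0)=2k(F)$. A superscript $\circ$ denotes the annihilator under the pairing of $L$ with $G$. In particular, $G_0=L_0^\circ$ has dimension $2k(F)$.

**Lemma 4.** *Every flat satisfies $\Gamma(F)\le2^{k(F)}C$.*

**Proof.** Suppose first that $L$ is isotropic. Choose signs so that the operators $S_v=\pm P_v$, $v\in L$, form a representation of $L$. Set

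$$X_h=2^{-n}P_{x_0}\sum_{v\in L}h(x_0+v)S_v.$$

The sum has eigenvalues $|L|\hat h(g)$, each on a joint eigenspace of dimension $2^n/|L|$. Hence $\|X_h\|_1=\|h\|_F$. Since $\mathcal N(X_h)=X_{fh}$, Eq. (2) with $h=1/f$ gives $\Gamma(F)\le C$.

A general flat is a disjoint union of $2^{k(F)}$ translates of a maximal isotropic subspace of $L$. The triangle inequality completes the proof. ∎

For a given flat, let $\mu=\hat f$ and $\nu=\widehat{1/f}$. Then $\|\mu\|_1\le1$ and $\mu*\nu=\delta_0$. The next lemma provides a cheap partial inverse whose error is widely spread.

**Lemma 5.** *If $k=k(F)\ge1$, there is $\nu_1:G\to\mathbb R$ with $\|\nu_1\|_1\le2C$ such that $\kappa=\delta_0-\mu*\nu_1$ satisfies*

$$\|\kappa\|_1\le3C,\qquad\sum_{Q\in G/G_0}\max_{g\in Q}|\kappa(g)|\le4C\,2^{-k}.\tag{4}$$

**Proof.** Let $W$ be a maximal isotropic subspace of $L$. For each $v\in L$, Lemma 4 gives

$$C\ge\Gamma(x_0+v+W)=\sum_{Q\in G/W^\circ}\Big|\sum_{g\in Q}\nu(g)(-1)^{g\cdot v}\Big|.$$

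The mean absolute value of a function dominates each of its Fourier coefficients. Averaging over $v$ therefore yields

$$\sum_{Q\in G/W^\circ}\max_Q|\nu|\le C.\tag{5}$$

Now choose $W$ uniformly at random. Its annihilator is a $k$-dimensional subspace of $G_0$. The symplectic group of $L/L_0$ is transitive on the nonzero elements of $G_0$. Each of them thus lies in $W^\circ$ with probability $(2^k-1)/(4^k-1)\le2^{-k}$.

Let $E$ contain, from every coset of $G_0$, the $2^{k-1}$ points where $|\nu|$ is largest. Put $\nu_1=\nu1_E$. With probability at least $1/2$, a given point of $E$ is the only point of $E$ in its $W^\circ$-coset. Taking expectations in Eq. (5) gives $\|\nu_1\|_1\le2C$, and so $\|\kappa\|_1\le1+2C\le3C$.

By the choice of $E$,

$$\sum_{Q\in G/G_0}\max_Q|\nu-\nu_1|\le2^{1-k}\|\nu_1\|_1\le4C2^{-k}.$$

The left side is a translation-invariant norm of $\nu-\nu_1$. Since $\kappa=\mu*(\nu-\nu_1)$ and $\|\mu\|_1\le1$, the same bound holds for $\kappa$. ∎

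For nonempty $T\subseteq G$, define the symmetry set

$${\rm Sym}_\theta(T)=\{g:|T\cap(T+g)|\ge\theta|T|\}.$$

**Lemma 6** (A dense coset). *There is an absolute constant $a\ge1$ with the following property. Let $G_0\le G$ be finite binary vector spaces with $\dim G_0=2k$, and let $T\subseteq G$ be nonempty. Let $0<\theta\le1$ and $0<\xi\le1/2$ satisfy $\log(2/\theta)\le\xi^ak$. Suppose that a coset of $G_0$ contains at least $\theta2^k$ points of ${\rm Sym}_\theta(T)$. Then $T$ has density at least $2^{-\xi k}$ in a coset of some subspace $U\le G_0$ with $\dim U\ge k/2$.*

The proof is in Section S1 of the Supplemental Material. We can now carry out one step of the descent. Set $b=2a+4$.

**Proposition 7** (Descent to a smaller flat). *Let $0<\epsilon\le1/2$, and suppose that $\log(12C)\le\epsilon^{2b}n$. Every flat $F$ with $k(F)\ge\epsilon n$ contains a flat $F'$ such that*

$$k(F')\le\tfrac34k(F),\qquad\Gamma(F)\le2^{4\epsilon n}\,\Gamma(F').$$

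**Proof.** Write $k=k(F)$, and set

$$M=12C,\qquad J=\lceil\epsilon^{-b}\rceil,\qquad1/p=1-\epsilon.$$

Then $J\log M\le2\epsilon^bn$. Since $|G|\le4^n$, Hölder's inequality gives

$$\Gamma(F)=\|\nu\|_1\le2^{2\epsilon n}\|\nu\|_p.\tag{6}$$

If $\|\nu\|_p\le4CM^J$, then $\Gamma(F)\le2^{4\epsilon n}$. Any single point can then serve as $F'$, because $|f|\le1$. Assume from now on that $\|\nu\|_p>4CM^J$.

*Step 1: A nearly invariant function.* Choose a real function $z$ with $\|z\|_{1/\epsilon}=1$ and $\sum_g\nu(g)z(g)=\|\nu\|_p$. Define

$$\phi=\frac{\nu*z}{\|\nu\|_p}.$$

Then $\phi(0)=\|\phi\|_\infty=1$. As $\|z\|_\infty\le1$, Lemma 5 gives

$$\|\phi-\kappa*\phi\|_\infty=\frac{\|\nu_1*z\|_\infty}{\|\nu\|_p}\le\tfrac12M^{-J}.\tag{7}$$

*Step 2: A level set with many symmetries.* The sets $T_j=\{u:|\phi(u)|\ge M^{-j}\}$, $0\le j\le J$, are nonempty and increasing. Some $j<J$ therefore satisfies $|T_{j+1}|\le4^{n/J}|T_j|$. Put $T=T_{j+1}$.

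For $u\in T_j$, Eq. (7) gives $|\sum_g\kappa(g)\phi(u+g)|\ge M^{-j}/2$. The terms with $u+g\notin T$ contribute at most $3CM^{-j-1}=M^{-j}/4$. Hence

$$\sum_{g:\,u+g\in T}|\kappa(g)|\ge M^{-j}/4\ge M^{-J}.$$

Summing over $u\in T_j\subseteq T$, we obtain

$$\sum_g|\kappa(g)|\,|T\cap(T+g)|\ge\eta|T|,\qquad\eta=4^{-n/J}M^{-J}.$$

Let $\theta=\eta/(8C)$. Points outside ${\rm Sym}_\theta(T)$ contribute at most $3C\theta|T|\le\eta|T|/2$ to this sum. So $|\kappa|$ has mass at least $\eta/2$ on ${\rm Sym}_\theta(T)$. By Eq. (4), some coset of $G_0$ contains at least $\theta2^k$ points of this symmetry set. Furthermore,

$$\log(2/\theta)=\log(16C)+2n/J+J\log M\le6\epsilon^bn\le\epsilon^{2a}k.$$

Lemma 6 applies with $\xi=\epsilon^2$. It gives $U\le G_0$ with $\dim U\ge k/2$, and a coset $g_0+U$ on which

$$\tau:=\frac1{|U|}\sum_{u\in g_0+U}\phi(u)^2\ge2^{-\epsilon^2n}M^{-2J}\ge2^{-2\epsilon^2n}.\tag{8}$$

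*Step 3: A large Fourier coefficient.* Put $\omega=\phi1_{g_0+U}/|U|$. Convolution by $\omega$ has norm at most one on $\ell_1$. Its norm on $\ell_2$ is

$$\lambda=\max_{v\in L}\Big|\sum_u\omega(u)(-1)^{u\cdot v}\Big|.$$

By the Riesz–Thorin theorem, its norm on $\ell_p$ is at most $\lambda^{2\epsilon}$. Hölder's inequality now gives

$$\tau=(\omega*\phi)(0)\le\frac{\|\omega*\nu\|_p}{\|\nu\|_p}\le\lambda^{2\epsilon}.$$

With Eq. (8), this shows that $\lambda\ge2^{-\epsilon n}$.

*Step 4: The new flat.* Take $v$ attaining $\lambda$, and let $F'=x_0+v+U^\circ$. The indicator of $F'$ has Fourier coefficients $e(u)=(-1)^{u\cdot v}1_U(u)/|U|$. Thus $\|e*\nu\|_1=\Gamma(F')$, and

$$\lambda=|(e*\phi)(g_0)|\le\frac{\|e*\nu\|_1\|z\|_\infty}{\|\nu\|_p}\le\frac{\Gamma(F')}{\|\nu\|_p}.$$

Together with Eq. (6), this gives $\Gamma(F)\le2^{3\epsilon n}\Gamma(F')$. Finally, $L_0\subseteq U^\circ$ and $[L_0,U^\circ]=0$, so

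$$2k(F')\le\dim(U^\circ/L_0)=2k-\dim U\le3k/2.\qquad∎$$

**Proof of Theorem 2.** Set $\epsilon=(\log(12C)/n)^{1/(2b)}$. If $\epsilon\le1/2$, start from $V$ and apply Proposition 7 until $k(F)<\epsilon n$. This takes $O(\log(1/\epsilon))$ steps. Applying Lemma 4 to the last flat gives

$$\log\Gamma(V)\le\log C+O(\epsilon n\log(1/\epsilon))\le\log C+O(\sqrt\epsilon\,n).$$

If $\epsilon>1/2$, the final bound follows directly from Lemma 4. Since $C=2\gamma(\mathcal N)$, the theorem holds with $c=1/(4b)$. ∎

### 2.3 Quantifying the Cost of an Idle Register

We now drop the assumption of Pauli noise.

**Theorem 8** (Sharp law for an idle register). *There are absolute constants $K',c'>0$ such that the following statements hold for every integer $r\ge2$.*

*(a) Every channel with $\gamma(\mathcal N)\le g$ satisfies*

$$\gamma(\mathcal N\otimes{\rm id}_r)\le K'\min\{gr,\;g^2\sqrt r\}.$$

*In particular, every invertible channel in dimension $d$ satisfies $\gamma_{\rm con}(\mathcal N)\le K'\sqrt d\,\gamma(\mathcal N)^2$.*

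*(b) For every $g\ge18$, there is a channel with input dimension at most $2r$, larger output dimension, and $\gamma(\mathcal N)\le g$, such that*

$$\gamma(\mathcal N\otimes{\rm id}_r)\ge c'\min\{gr,\;g^2\sqrt r\}.$$

Part (b) is proved in Section S2. For part (a), we split an input operator into three pieces. Only the piece with a small partial transpose could cause a loss of order $r$. Complete positivity of the noise lets us bound that piece a second time.

For $X=\sum_{i,j=1}^rX_{ij}\otimes|i\rangle\langle j|$, let $X^{T_R}$ be the partial transpose on the register. Define

$$\|X\|_{\rm rc}=\min_{X=X'+X''}\Big\{\operatorname{Tr}\Big(\sum_{ij}X'_{ij}X_{ij}'^\dagger\Big)^{1/2}+\operatorname{Tr}\Big(\sum_{ij}X_{ij}''^\dagger X''_{ij}\Big)^{1/2}\Big\}.$$

The two terms are the trace norms of a block row and a block column. Hence $\mathcal N\otimes{\rm id}_r$ contracts each of $\|X\|_1$, $\|X^{T_R}\|_1$ and $\|X\|_{\rm rc}$. We also have

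$$\|X\|_1\le r\|X^{T_R}\|_1,\qquad\|X\|_1\le\sqrt r\,\|X\|_{\rm rc}.\tag{9}$$

The first inequality states that transposition has diamond norm at most $r$. For the second, split $X'$ into its $r$ block rows and use concavity of $\operatorname{Tr}\sqrt{\cdot}$. Treat the columns of $X''$ in the same way.

Let $z_{ij},z_i,w_j$ be independent uniform complex phases. We use two published Khintchine inequalities. The first [16; 17, Eq. (3.1)] is

$$\tfrac12\|X\|_{\rm rc}\le\mathbb E\Big\|\sum_{ij}z_{ij}X_{ij}\Big\|_1\le\|X\|_{\rm rc}.\tag{10}$$

The second is the degree-two case of Ref. [17, Theorem 3.6]. For an absolute constant $K_0$, every $X$ has a decomposition $X=X_1+X_2+X_3$ with

$$\|X_1\|_1+\|X_2^{T_R}\|_1+\|X_3\|_{\rm rc}\le K_0\,\mathbb E\Big\|\sum_{ij}z_iw_jX_{ij}\Big\|_1.\tag{11}$$

The expectation in Eq. (11) is at most $\|X\|_1$, as one checks on rank-one operators.

The additional ingredient is the following lemma. Its Cauchy–Schwarz step was suggested by the operator form of strong subadditivity due to Lin, Kim and Hsieh [18].

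**Lemma 9.** *For all block operators $Y$ and $Z$,*

$$\|Z\|_{\rm rc}\le2\big(\|Y\|_1+\|Z^{T_R}\|_1+\|Y+Z\|_{\rm rc}\big).$$

**Proof.** Call the three norms on the right $t_1,t_2,t_3$. Singular value decompositions of $Y$ and $Z^{T_R}$ give factorizations $Y_{ij}=E_iF_j$ and $Z_{ij}=E'_jF'_i$. We choose them so that $p=\sum_iE_iE_i^\dagger$ and $q=\sum_jF_j^\dagger F_j$ have trace $t_1$, and the analogous operators $p',q'$ have trace $t_2$.

Take an optimal decomposition $Y+Z=W'+W''$. Put

$$\alpha=\Big(\sum W'_{ij}W_{ij}'^\dagger\Big)^{1/2},\qquad\beta=\Big(\sum W_{ij}''^\dagger W''_{ij}\Big)^{1/2},$$

so that $\operatorname{Tr}(\alpha+\beta)=t_3$. For a positive definite $\sigma\ge p+q+\alpha+\beta$, define the inner product

$$\langle Y,Z\rangle_\sigma=\int_0^\infty\sum_{ij}\operatorname{Tr}[Y_{ij}^\dagger e^{-s\sigma}Z_{ij}e^{-s\sigma}]\,ds.$$

In an eigenbasis of $\sigma$, it weights the entry $(u,v)$ by $1/(\sigma_u+\sigma_v)$. Therefore $\|W'\|_\sigma^2\le\operatorname{Tr}[\alpha^2\sigma^{-1}]\le\operatorname{Tr}\alpha$. Likewise $\|W''\|_\sigma^2\le\operatorname{Tr}\beta$, so $\|Y+Z\|_\sigma^2\le2t_3$.

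With $S=e^{-s\sigma}$, the integrand of $\langle Y,Z\rangle_\sigma$ has modulus

$$\Big|\sum_{ij}\operatorname{Tr}[(E_i^\dagger SE'_j)(F'_iSF_j^\dagger)]\Big|\le\tfrac12\operatorname{Tr}[p'SpS+q'SqS]\le\tfrac12\operatorname{Tr}[(p'+q')\sigma e^{-2s\sigma}].$$

Integration gives $|\langle Y,Z\rangle_\sigma|\le t_2/2$. Expanding $\|Y+Z\|_\sigma^2$ then shows that $\|Z\|_\sigma^2\le t_2+2t_3$.

Finally, solve $Z_{ij}=\sigma H_{ij}+H_{ij}\sigma$ for $H_{ij}$. Then

$$\|Z\|_\sigma^2=\sum_{ij}\big(\|\sigma^{1/2}H_{ij}\|_2^2+\|H_{ij}\sigma^{1/2}\|_2^2\big).$$

Hölder's inequality for the row $(\sigma H_{ij})$ and the column $(H_{ij}\sigma)$ gives $\|Z\|_{\rm rc}^2\le2\operatorname{Tr}[\sigma]\,\|Z\|_\sigma^2$. Letting $\sigma$ decrease to $p+q+\alpha+\beta$, we obtain

$$\|Z\|_{\rm rc}^2\le(4t_1+2t_3)(t_2+2t_3)\le4(t_1+t_2+t_3)^2.\qquad∎$$

**Proof of Theorem 8(a).** Write $\mathcal M=\mathcal N\otimes{\rm id}_r$, and normalize $X$ so that $\|\mathcal M(X)\|_1=1$. By Eq. (2), the expectation in Eq. (11) is at most $2g$. Thus $X=X_1+X_2+X_3$ with

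$$\|X_1\|_1+\|X_2^{T_R}\|_1+\|X_3\|_{\rm rc}\le2K_0g.$$

Eq. (9) immediately gives $\|X\|_1\le2K_0gr$.

Now apply Lemma 9 to $Y=\mathcal M(X_1-X)$ and $Z=\mathcal M(X_2)$, whose sum is $-\mathcal M(X_3)$. Since $\mathcal M$ contracts all three norms, $\|Z\|_{\rm rc}\le2(1+2K_0g)$. Eqs. (2) and (10) give $\|X_2\|_{\rm rc}\le4g\|Z\|_{\rm rc}$. Using $g\ge1$, we conclude that

$$\|X\|_1\le\|X_1\|_1+\sqrt r\,(\|X_2\|_{\rm rc}+\|X_3\|_{\rm rc})\le(18K_0+8)\,g^2\sqrt r.$$

Lemma 1 and Eq. (3) finish the proof. ∎

### 2.4 Case Study and Implications for Error Mitigation

Two Pauli channels show why Theorem 2 takes the form it does. Their costs are derived in Section S3.

The first is correlated dephasing. With probability $1/5$ it does nothing. Otherwise it applies $Z_iZ_j$ for independent uniform sites $i,j$. Every Pauli observable has retrieving cost at most 5, yet $\gamma_{\rm con}=\Omega(1.07^n)$ for even $n$. By Corollary 3, some other observable needs exponentially many copies. Testing a mitigation method on every Pauli observable can therefore miss an exponential obstruction.

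The second channel acts on Majorana operators. For each integer $s\ge4$ and infinitely many $n$, it satisfies

$$\gamma\le2^{s+2}+2,\qquad\gamma_{\rm con}=\Omega\big(n^{1/2-1/(2s)}\big).$$

Thus observable-dependent retrieval can have an unbounded advantage on all observables, and the dependence on $n$ in Theorem 2 cannot be removed.

Ref. [1] asks for a measure that unifies the retrieving cost with its additive shadow destructivity. Our examples constrain such a measure. If it is additive and vanishes on identity channels, it takes the same value on $\mathcal N$ and $\mathcal N\otimes{\rm id}_r$. It therefore cannot be bounded on exactly those families of channels on which $\gamma$ is bounded.

## 3 Conclusions

For Pauli noise, adapting the protocol to the observable cannot turn an exponential PEC cost into a subexponential worst-case cost. For general channels, we determined up to constant factors the largest increase caused by an idle register, for cost budgets of at least 18.

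Two gaps remain. Our exponent $c$ is small and has not been optimized. At constant worst-case retrieving cost, our Pauli examples have only polynomial PEC cost, while the upper bound is $2^{O(n^{1-c})}$. We also do not know whether Theorem 2 extends to all invertible channels. The examples in Theorem 8(b) do not decide this, since their outputs are larger than their inputs.

## References

[1] X. Zhao, B. Zhao, Z. Xia and X. Wang, Information recoverability of noisy quantum states, *Quantum* 7, 978 (2023).

[2] K. Temme, S. Bravyi and J. M. Gambetta, Error mitigation for short-depth quantum circuits, *Phys. Rev. Lett.* 119, 180509 (2017).

[3] J. Jiang, K. Wang and X. Wang, Physical implementability of linear maps and its application in error mitigation, *Quantum* 5, 600 (2021).

[4] B. Regula, R. Takagi and M. Gu, Operational applications of the diamond norm and related measures in quantifying the non-physicality of quantum maps, *Quantum* 5, 522 (2021).

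[5] X. Zhao, L. Zhang, B. Zhao and X. Wang, Power of quantum measurement in simulating unphysical operations, arXiv:2309.09963.

[6] V. Paulsen, *Completely Bounded Maps and Operator Algebras*, Cambridge University Press (2002).

[7] R. Takagi, S. Endo, S. Minagawa and M. Gu, Fundamental limits of quantum error mitigation, *npj Quantum Inf.* 8, 114 (2022).

[8] R. Takagi, H. Tajima and M. Gu, Universal sampling lower bounds for quantum error mitigation, *Phys. Rev. Lett.* 131, 210602 (2023).

[9] K. Tsubouchi, T. Sagawa and N. Yoshioka, Universal cost bound of quantum error mitigation based on quantum estimation theory, *Phys. Rev. Lett.* 131, 210601 (2023).

[10] Y. Quek, D. Stilck França, S. Khatri, J. J. Meyer and J. Eisert, Exponentially tighter bounds on limitations of quantum error mitigation, *Nat. Phys.* 20, 1648 (2024).

[11] E. van den Berg, Z. K. Minev, A. Kandala and K. Temme, Probabilistic error cancellation with sparse Pauli–Lindblad models on noisy quantum processors, *Nat. Phys.* 19, 1116 (2023).

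[12] N. Nikolski, In search of the invisible spectrum, *Ann. Inst. Fourier* 49, 1925 (1999).

[13] P. Ohrysko, Norm-controlled inversion in measure algebras, arXiv:2609.27714.

[14] W. T. Gowers, B. Green, F. Manners and T. Tao, On a conjecture of Marton, *Ann. of Math.* 201, 515 (2025).

[15] T. Tao and V. Vu, *Additive Combinatorics*, Cambridge University Press (2006).

[16] F. Lust-Piquard and G. Pisier, Non commutative Khintchine and Paley inequalities, *Ark. Mat.* 29, 241 (1991).

[17] U. Haagerup and G. Pisier, Bounded linear operators between $C^*$-algebras, *Duke Math. J.* 71, 889 (1993).

[18] T.-C. Lin, I. H. Kim and M.-H. Hsieh, A new operator extension of strong subadditivity of quantum entropy, *Lett. Math. Phys.* 113, 68 (2023).

[19] W. Matthews, S. Wehner and A. Winter, Distinguishability of quantum states under restricted families of measurements with an application to quantum data hiding, *Commun. Math. Phys.* 291, 813 (2009).

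[20] C. Krumnow, Z. Zimborás and J. Eisert, A fermionic de Finetti theorem, *J. Math. Phys.* 58, 122204 (2017).

# Supplemental Material

## S1 Dense Cosets from Symmetry Sets

The additive energy of a set $S$ is the number of solutions of $s_1+s_2=s_3+s_4$ in $S$. We use two results.

- **Balog–Szemerédi–Gowers theorem** [15, Section 2.5]. If the energy is at least $|S|^3/R$, then some $S'\subseteq S$ satisfies $|S'|\ge(2R)^{-O(1)}|S|$ and $|S'+S'|\le(2R)^{O(1)}|S'|$.
- **Polynomial Freiman–Ruzsa theorem** [14, Theorem 1.2]. A nonempty subset $S'$ of a finite binary vector space with $|S'+S'|\le R|S'|$ is covered by at most $2R^{12}$ cosets of a subspace of size at most $|S'|$.

Together they give an absolute constant $c_0\ge1$ with the following property. If a nonempty set $S$ lies in a coset of $U$ and has energy at least $|S|^3/R$, then there are $U'\le U$ and $g$ with

$$|U'|\le|S|,\qquad|S\cap(g+U')|\ge(2R)^{-c_0}|S|.\tag{S1}$$

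The repeated passage to symmetry sets below comes from the proof of the asymmetric Balog–Szemerédi–Gowers theorem [15, Section 2.6]. We alternate it with Eq. (S1).

**Proof of Lemma 6.** We maintain a nonempty set $S\subseteq{\rm Sym}_\eta(T)$ lying in a coset of a subspace $U\le G_0$. Put

$$D=\log(|U|/|S|),\qquad\ell=\log(2/\eta),\qquad\beta=1/(16c_0).$$

Initially $U=G_0$, $\eta=\theta$ and $|S|\ge\theta2^k$, so $D\le2k$. We stop once $D\le\xi k/2$.

At every stage,

$$\sum_{u\in T}|T\cap(u+S)|=\sum_{g\in S}|T\cap(T+g)|\ge\eta|S||T|.\tag{S2}$$

By the Cauchy–Schwarz inequality,

$$\sum_{g,g'\in S}|T\cap(T+g+g')|\ge\sum_{u\in T}|T\cap(u+S)|^2\ge\eta^2|S|^2|T|.$$

Hence at least $\eta^2|S|^2/2$ pairs from $S$ have their sum in $S^+=U\cap{\rm Sym}_{\eta^2/2}(T)$. There are two cases.

- **Case 1:** $|S^+|\ge2^{\beta D}|S|$. Replace $(S,\eta)$ by $(S^+,\eta^2/2)$. The new $D$ is at most $(1-\beta)D$, and $\ell$ doubles.
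- **Case 2:** $|S^+|<2^{\beta D}|S|$. By Cauchy–Schwarz, $S$ has energy at least $|S|^3/R$, where $R=4\eta^{-4}2^{\beta D}$. Provided that $4\ell\le\beta D$, we have $(2R)^{c_0}\le2^{D/8}$. Use Eq. (S1) to replace $(S,U)$ by $(S\cap(g+U'),U')$. Then $\log|S|$ falls by at most $D/8$, the new $D$ is at most $D/8$, and $\ell$ is unchanged.

We check the proviso. Since $D$ starts at most $2k$ and never increases, Case 1 occurs $O(\log(1/\xi))$ times before we stop. Thus $\ell\le\xi^{-a_0}\log(2/\theta)$ throughout, for an absolute constant $a_0>0$. Taking $a=a_0+1+\log(8/\beta)$ gives $\ell\le\beta\xi k/8$. The proviso therefore holds whenever $D>\xi k/2$, and the process terminates.

Only Case 2 decreases $\log|S|$. The total decrease is at most $2k\sum_{j\ge1}8^{-j}=2k/7$. At termination,

$$\dim U\ge\log|S|\ge k-\beta\xi k/8-2k/7\ge k/2.$$

By Eq. (S2), some translate $u+S$ contains at least $\eta|S|=\eta2^{-D}|U|\ge2^{-\xi k}|U|$ points of $T$. This translate lies in a coset of $U$. ∎

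## S2 Channels Attaining the Idle-Register Bound

The fourth-moment estimate and the use of a swap operator below are familiar from quantum data hiding [19].

**Proof of Theorem 8(b).** Put $\lambda=g/18$, $q=\lfloor r/2\rfloor$ and $s=\min\{q,\lfloor\lambda^2\rfloor\}$. Let $H=\mathbb C^q\oplus\mathbb C^s$, and take $H\oplus H$ as the input space. Input operators then have $4\times4$ blocks.

Let $\mathcal N_1$ multiply these blocks by the corresponding entries of

$$\begin{pmatrix}1&1/\lambda&1/2&1/2\\1/\lambda&1&1/2&1/2\\1/2&1/2&1&0\\1/2&1/2&0&1\end{pmatrix}.$$

The vectors $(1,-1,0,0)$ and $(0,0,1,-1)$ are eigenvectors with nonnegative eigenvalues. On $(x,x,y,y)$ the quadratic form equals $2(x+y)^2+2x^2/\lambda$. The matrix is thus positive semidefinite with unit diagonal, so $\mathcal N_1$ is a channel.

Let $\mathcal N_2$ output the result of the measurement with elements

$$4^{-(q+s)}\big(|\bar v\rangle\langle\bar v|\oplus|v\rangle\langle v|\big),\qquad v\in\{\pm1,\pm i\}^{q+s}.$$

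Our channel is the flagged mixture $\mathcal N=\frac12\mathcal N_1\oplus\frac12\mathcal N_2$.

First, we bound $\gamma(\mathcal N)$. For Hermitian $Y$, put $\delta=\|\mathcal N_1(Y)\|_1+\|\mathcal N_2(Y)\|_1$. Write

$$Y=Y_{\rm diag}+Y_{\rm cross}+(Y'\oplus Y'').$$

Here $Y_{\rm diag}$ consists of the four diagonal blocks, and $Y_{\rm cross}$ connects the two copies of $H$. The operators $Y',Y''$ are the off-diagonal parts within each copy. Extracting any of these parts contracts the trace norm. Applying the extractions to $\mathcal N_1(Y)$ gives

$$\|Y_{\rm diag}\|_1\le\|\mathcal N_1(Y)\|_1,\qquad\|Y_{\rm cross}\|_1\le2\delta,\qquad\|Y'\|_1\le\lambda\delta.$$

Let $Z=Y'^T+Y''$, and let $Z_0$ be its $q\times s$ block. Since $\mathcal N_2(Y_{\rm cross})=0$,

$$\mathbb E_v|\langle v|Z|v\rangle|=\|\mathcal N_2(Y-Y_{\rm diag})\|_1\le\delta.$$

Write $v=v_1\oplus v_2$ and $w=\langle v_1|Z_0|v_2\rangle$. Then $\mathbb E|w|^2=\|Z_0\|_2^2$ and $\mathbb E|w|^4\le4\|Z_0\|_2^4$. Hölder's inequality gives $\mathbb E|w|\ge\|Z_0\|_2/2$. Since $w$ and $iw$ have the same law,

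$$\mathbb E|\langle v|Z|v\rangle|=2\,\mathbb E|\operatorname{Re}w|\ge\mathbb E|w|.$$

It follows that $\|Z\|_1\le2\sqrt s\,\|Z_0\|_2\le4\lambda\delta$, and so $\|Y''\|_1\le5\lambda\delta$. Altogether $\|Y\|_1\le9\lambda\delta=g\|\mathcal N(Y)\|_1$. Lemma 1 gives $\gamma(\mathcal N)\le g$.

Second, embed $H$ in the idle register and set

$$\Sigma=\sum_{i\le q<j\le q+s}\big(|i\rangle\langle j|\otimes|j\rangle\langle i|+|j\rangle\langle i|\otimes|i\rangle\langle j|\big).$$

Then $\|\Sigma\|_1=2qs$. Its partial transpose $\Sigma'$ on the first factor has trace norm $2\sqrt{qs}$. For $X=(-\Sigma')\oplus\Sigma$, the branch $\mathcal N_2\otimes{\rm id}$ gives zero, while $\mathcal N_1\otimes{\rm id}$ gives $(-\Sigma'/\lambda)\oplus0$. Therefore

$$\gamma(\mathcal N\otimes{\rm id}_r)\ge\frac{2qs}{\sqrt{qs}/\lambda}=2\lambda\sqrt{qs}=\Omega\big(\min\{gr,g^2\sqrt r\}\big).\qquad∎$$

## S3 Costs for Two Pauli Channels

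**Proposition S1.** *For the correlated dephasing channel of Section 2.4, every Pauli observable has retrieving cost at most 5. For even $n$, its PEC cost is $\Omega(1.07^n)$.*

**Proof.** Let $\chi_j(x)=\pm1$ according to whether $P_x$ commutes with $Z_j$, and put $u=\frac1n\sum_j\chi_j$. Then $f=(1+4u^2)/5\ge1/5$. The Pauli-channel formula of Ref. [1] gives $\gamma_{P_x}\le1/f(x)\le5$. Also,

$$\frac1f=\frac52\int_0^\infty e^{-t/2}\operatorname{Re}\prod_{j=1}^n\Big(\cos\frac tn+i\chi_j\sin\frac tn\Big)dt.$$

For even $n$, each Fourier coefficient of the integrand has a sign independent of $t$. Summing their absolute values gives

$$\Gamma(V)=\frac52\int_0^\infty e^{-t/2}\sum_{j\ {\rm even}}\binom nj\cos^{n-j}\frac tn\,\sin^j\frac tn\,dt\ge\frac54\int_0^\infty e^{-t/2}\Big(\cos\frac tn+\sin\frac tn\Big)^ndt.$$

Restrict the last integral to $[n/4,n/4+1]$, and use $e^{-1/8}(\cos\frac14+\sin\frac14)>1.07$. ∎

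For the second example, label Pauli operators, up to phases, by monomials $c_x$ in $m=2n$ Majorana operators. Write $|x|$ for the degree. Fix an integer $s\ge4$, put $t=2^{-s}$, and define

$$f(x)=\frac{3-2t}4\,1_{\{|x|\ {\rm even}\}}+\frac t2+\frac14t^{|x|}.$$

This is a positive function and a convex combination of characters, so it defines an invertible Pauli channel.

**Proposition S2.** *This channel has $\gamma\le2+4/t$. Along $n=4^{sJ}/2$ with $J\to\infty$, it has $\gamma_{\rm con}=\Omega(n^{1/2-1/(2s)})$.*

**Proof.** Let $\mathcal T$ be the Pauli channel with $\mathcal T(c_x)=t^{|x|}c_x$. We claim that $\|\mathcal T(X)\|_\infty\le t\|X\|_\infty$ for Hermitian $X$ of odd parity. The argument uses anticommuting copies, as in the fermionic de Finetti theorem [20].

Take $N=t^{-2}$ mutually anticommuting families $c_i^{(1)},\dots,c_i^{(N)}$ of Majorana operators. The corresponding copies of $X$ anticommute, so their average has norm at most $t\|X\|_\infty$. The operators $b_i=t\sum_lc_i^{(l)}$ also satisfy the Majorana relations. The trace-preserving conditional expectation onto their algebra is a contraction sending $c_x^{(l)}$ to $t^{|x|}b_x$. Applying it to the average proves the claim.

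The channel $\mathcal N$ equals $\frac34{\rm id}+\frac14\mathcal T$ on even operators and $\frac t2{\rm id}+\frac14\mathcal T$ on odd ones. On Hermitian operators, Neumann series bound the two inverses in operator norm by $2$ and $4/t$. The parity projections are contractions and $\mathcal N=\mathcal N^\dagger$. Lemma 1 and duality therefore give $\gamma\le2+4/t$.

For the lower bound, put $\theta=m^{-1/2}=t^J$ and

$$\Lambda(h)=\sum_g\hat h(g)\sin\Big(\theta\sum_{j=1}^m(-1)^{g_j}\Big).$$

Then $|\Lambda(h)|\le\|h\|_V$. The sine changes sign when all bits of $g$ are flipped, so $\Lambda$ depends only on the values of $h$ at odd $|x|$. Expanding $1/f$ there as a geometric series gives

$$\Lambda(1/f)=\frac2t\sum_{j\ge0}(-2t)^{-j}\operatorname{Im}(\cos\theta+it^j\sin\theta)^m.$$

For $j=J+l$, the imaginary part has modulus at most $\min\{1,t^l\}$ and tends to $e^{-1/2}\sin(t^l)$. By dominated convergence,

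$$\frac t2(-2t)^J\Lambda(1/f)\longrightarrow e^{-1/2}\sum_{l\in\mathbb Z}(-2t)^{-l}\sin(t^l).$$

The terms with $l\ge0$ alternate and decrease in modulus, so their sum is at least $\sin1-\frac12>\frac13$. The remaining terms have total modulus at most $2t/(1-2t)\le\frac17$. The limit is therefore nonzero, and

$$\gamma_{\rm con}=\Omega((2t)^{-J})=\Omega\big(n^{1/2-1/(2s)}\big).\qquad∎$$
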